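\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{A Short Convergence Proof for Federated Edge Learning with Stochastic Gradient Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The training time of quantized federated edge learning (FEEL) depends on how fast the optimality gap decays over the communication rounds. Liu \emph{et al.} bounded this gap for smooth, strongly convex losses and heterogeneous data. In this paper, their theorem is given a short, self-contained proof with the same learning rate and the same constants. Earlier proofs of such bounds derive a contraction recursion and then solve it, by induction or by reweighting. Here the model error is divided by the learning rate before it is squared. One difference of squares then replaces both stages: it shows that the mean square of the rescaled error grows by at most a constant per round. We also treat the literal reading of the theorem, in which training begins one round earlier with a step too large for the original proof.
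\end{abstract}

\section{Introduction}\label{sec:intro}

In \textit{federated edge learning} (FEEL), devices train a common model by sending stochastic gradients to a server over wireless links. Coarse quantization makes each upload cheaper, but it adds noise, so that more rounds are needed. Liu \emph{et al.} \cite{Liu} optimized this trade-off. Their model of the training time rests on one convergence result, \cite[Theorem~1]{Liu}, which shows how the quantization level enters the $\mathcal{O}(1/N)$ optimality gap of \textit{stochastic gradient descent} (SGD). This paper asks how little is needed to prove that result with nothing lost.

\subsection{Related work}

The relevant arguments can be arranged in three groups.

\subsubsection{Induction on a contraction recursion}
The proof in \cite{Liu} imports a variance bound from \cite{QSGD}. Through three successive decompositions, it shows that the mean-square error $r_n$ satisfies
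\begin{equation}\label{eq:recursion}
r_{n+1}\le(1-\mu\eta_n)r_n+c\,\eta_n^2,
\end{equation}
where $\eta_n$ is the learning rate, $\mu$ is the strong convexity parameter and $c$ measures the noise. It then proposes a bound, whose constant is a maximum of two terms, and verifies it by induction. Such inductions also appear in \cite{Nemirovski,Li}. The second-moment estimate behind \eqref{eq:recursion}, in which heterogeneity enters through the local minimum values, is of the kind used in \cite{Li} and \cite[Proposition~2]{Khaled}.

\subsubsection{Reweighting of a contraction recursion}
The simplest analyses known to us also derive \eqref{eq:recursion}, but solve it with quadratically growing weights. This was done in \cite{Lacoste} for gradients with bounded second moment, and in \cite{Stich}, \cite[Theorem~3.2]{Gower} and \cite[Theorem~3]{Mishchenko} without that restriction. The closest works are \cite{Stich} and \cite{Mishchenko}, whose weights are proportional to $\eta_n^{-2}$. Their statements do not contain the theorem of \cite{Liu}; for instance, \cite[Lemma~1]{Stich} admits only half of the first step used there. Their proofs are readily adapted, however, and we take this adaptation as our benchmark. It has three stages: a second-moment estimate, a contraction lemma, and a lemma on numerical sequences.

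\subsubsection{Running sums}
It is classical that a learning rate of order $1/n$ makes the iterate a running average. For strongly convex problems, the related equivalence with dual averaging is developed in \cite{Grimmer}. Controlling the squared length of a running sum through the sign of a cross term is the idea behind Blackwell's approachability theorem \cite{Blackwell} and Novikoff's perceptron bound \cite{Novikoff}. Our proof borrows this idea.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{A proof without a contraction recursion:} We prove \cite[Theorem~1]{Liu} from the second-moment estimate and one identity, \eqref{eq:identity}, which replaces the last two stages of the benchmark. There is no contraction factor to track and no bound to guess. Everything is proved here, including the variance bound for the quantizer. The individual inequalities are standard, and the quantity being summed is the weighted error of \cite{Stich,Mishchenko}. Our claim is thus a shorter derivation, not a new potential or rate. The saving is large relative to \cite{Liu}, and is one stage out of three relative to the benchmark.

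\item \textbf{Both indexings of the rounds:} The proof in \cite{Liu} starts at round $1$, whereas the statement can be read as starting at round $0$. We prove this second version as well, under two conditions already present in \cite{Liu}, and show that it is false if either is omitted.
\end{itemize}

\subsection{Organization and notations}

\textit{Organization}: Section~\ref{sec:model} describes the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{apdx:theorem} contains the entire proof of the theorem, and Appendix~\ref{apdx:zero} deals with round $0$.

\textit{Notations}: We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Sums over $k$ run from $1$ to $K$. Expectation conditioned on everything before round $n$ is written $\E_n$, and expectation over the quantization alone is written $\E_{\Q}$.

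\section{System model}\label{sec:model}

\subsection{Federated learning}

The setting is that of \cite{Liu}. Each of $K$ devices has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$ with minimum value $F_k^\ast$. The global loss $F=\frac1K\sum_kF_k$ has minimizer $\bw_\ast$. In round $n$, device $k$ evaluates a stochastic gradient $\bg_k^{(n)}$ at the current model $\bw^{(n)}$ and uploads it through a quantizer $\Q$. The server sets
\begin{equation*}
\bw^{(n+1)}=\bw^{(n)}-\eta_n\bv^{(n)},\quad
\bv^{(n)}=\frac1K\sum_k\Q(\bg_k^{(n)}).
\end{equation*}
The initial model is denoted by $\bw_0$, and $R=\|\bw_0-\bw_\ast\|$.

\subsection{Stochastic quantization}

The quantizer with $q$ levels is that of \cite{QSGD}. Set $\Q(\mathbf{0})=\mathbf{0}$. For $\bg\ne\mathbf{0}$, let $h=\|\bg\|/q$ and write $|g_i|=h(l_i+p_i)$, with an integer $l_i\ge0$ and $p_i\in[0,1)$. Then
\begin{equation*}
[\Q(\bg)]_i=\mathrm{sgn}(g_i)\,h\,(l_i+b_i),
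\end{equation*}
where $b_i$ is a Bernoulli variable with mean $p_i$. Given the gradients and the past, these variables are independent across entries and devices. By construction, $\E_{\Q}\Q(\bg)=\bg$.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Optimality gap}

We use the three assumptions of \cite{Liu}.

\begin{assumption}[Smoothness]\label{asp:smooth}
For all $k$, $\bw$ and $\bu$,
\[
F_k(\bw+\bu)\le F_k(\bw)+\langle\nabla F_k(\bw),\bu\rangle+\tfrac L2\|\bu\|^2.
\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{asp:convex}
There is $\mu>0$ such that, for all $k$, $\bw$ and $\bu$,
\[
F_k(\bw+\bu)\ge F_k(\bw)+\langle\nabla F_k(\bw),\bu\rangle+\tfrac\mu2\|\bu\|^2.
\]
\end{assumption}

\begin{assumption}[Gradient moments]\label{asp:moments}
For every device $k$ and round $n$, we have $\E_n\bg_k^{(n)}=\nabla F_k(\bw^{(n)})$ and $\E_n\|\bg_k^{(n)}-\nabla F_k(\bw^{(n)})\|^2\le\delta_k^2$.
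\end{assumption}

The constants and the learning rate are also those of \cite{Liu}:
\begin{gather*}
\alpha=1+\frac{\sqrt d}{qK},\quad \kappa=\frac L\mu,\quad
\eta_n=\frac{2}{\mu(n+2\alpha\kappa-1)},\\
F_\delta=F(\bw_\ast)-\frac1K\sum_kF_k^\ast,\quad
\Gamma=2LF_\delta+\frac1K\sum_k\delta_k^2.
\end{gather*}
Note that $F_\delta\ge0$ and $\kappa\ge1$. In particular, $\eta_n>0$ for all $n\ge0$.

\begin{theorem}[Liu \emph{et al.} \cite{Liu}]\label{thm:main}
Let Assumptions~\ref{asp:smooth}--\ref{asp:moments} hold, fix $q\ge2$, and run the rounds $n=1,2,\ldots$ from $\bw^{(1)}=\bw_0$. Then, for every $N\ge1$,
\begin{equation}\label{eq:main}
\E F(\bw^{(N)})-F(\bw_\ast)
\le\frac{\alpha\kappa\left(LR^2+2\Gamma/\mu\right)}{N+2\alpha\kappa-1}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{apdx:theorem}.
\end{proof}

\begin{remark}[Role of the learning rate]
The proof rests on two properties of the schedule. First, $1/\eta_n$ increases by $\mu/2$ per round. The rescaled error $(\bw^{(n)}-\bw_\ast)/\eta_{n-1}$ is therefore a running sum with increments $\frac\mu2(\bw^{(n)}-\bw_\ast)-\bv^{(n)}$, and strong convexity says that their conditional means point against the current error. Second, $1/\eta_n\ge\alpha L$ for $n\ge1$. This makes the cross term large enough to cancel the part of $\E_n\|\bv^{(n)}\|^2$ that grows with the optimality gap.
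\end{remark}

\begin{remark}[By-products]
The estimate \eqref{eq:sharp} obtained in the proof is stronger than \eqref{eq:main}: the initial error decays as $N^{-2}$, as it does in \cite{Stich,Gower,Mishchenko}. Strong convexity is used only for the global loss. Neither $d\ge q^2$ nor independence of the mini-batches across devices is needed.
\end{remark}

\subsection{Training from round zero}

Theorem~\ref{thm:main} follows the indexing of the proof in \cite{Liu}, whose induction places the initial model at $n=1$. The right-hand side of \eqref{eq:main} is nonincreasing in $N$, so it also bounds the gap of $\bw^{(N+1)}$, the model after $N$ completed updates.

The statement in \cite{Liu}, however, calls the initial model $\bw^{(0)}$. Read literally, it includes an update with $\eta_0>1/(\alpha L)$, which violates the step-size condition used in the proof there. The next result covers this reading. Its two conditions are taken from \cite[Section~II-B and Appendix~B]{Liu}.

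\begin{proposition}\label{prop:zero}
Let Assumptions~\ref{asp:smooth}--\ref{asp:moments} hold, and run the rounds $n=0,1,\ldots$ from $\bw^{(0)}=\bw_0$. If $d\ge q^2$ and $\bg_1^{(0)},\ldots,\bg_K^{(0)}$ are independent, then \eqref{eq:main} holds for every $N\ge1$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{apdx:zero}.
\end{proof}

\begin{remark}[Neither condition can be omitted]
Take $F_k(\bw)=\frac12\|\bw\|^2$, $\bw_0=\mathbf{0}$ and $\bg_k^{(n)}=\bw^{(n)}\pm(1,0,\ldots,0)$, where a fresh fair sign is shared by all devices in each round. Then $L=\mu=\Gamma=1$, and quantization is exact in round $0$. At $N=1$, the gap equals $2/(2\alpha-1)^2$, while the right-hand side of \eqref{eq:main} equals $1$. The bound therefore fails for $\alpha=9/8$. This value arises for $(K,d,q)=(1,1,8)$, where only $d\ge q^2$ is violated, and for $(K,d,q)=(8,4,2)$, where only independence is violated.
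\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence bound for quantized FEEL follows from one fact: in each round, the mean square of the rescaled error increases by at most $\alpha\Gamma$. A second-moment estimate and a difference of squares establish this fact. The quantizer enters only through its unbiasedness and \eqref{eq:quant}, so the proof applies to any unbiased compression scheme that satisfies this inequality.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{apdx:theorem}

Fix a round $n$ and drop the superscript from $\bw^{(n)}$, $\bg_k^{(n)}$ and $\bv^{(n)}$. Put $\be=\bw-\bw_\ast$ and $\Delta=F(\bw)-F(\bw_\ast)\ge0$. Assumptions~\ref{asp:smooth} and~\ref{asp:convex} pass to $F$ by averaging. Since $\nabla F(\bw_\ast)=\mathbf{0}$ and $\E_n\bv=\nabla F(\bw)$, they give
\begin{equation}\label{eq:basic}
\Delta\le\tfrac L2\|\be\|^2,\qquad
\Delta\le\E_n\langle\bv-\tfrac\mu2\be,\be\rangle.
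\end{equation}

\subsection{Second moment of the update}

Entry $i$ of $\Q(\bg)$ has variance $h^2p_i(1-p_i)\le h|g_i|$. By the Cauchy--Schwarz inequality, these variances sum to at most $\frac{\sqrt d}{q}\|\bg\|^2$, which is the bound of \cite{QSGD}. Variances of independent roundings add, so with $\bar\bg=\frac1K\sum_k\bg_k$,
\begin{equation}\label{eq:quant}
\E_{\Q}\|\bv\|^2\le\|\bar\bg\|^2+\frac{\alpha-1}{K}\sum_k\|\bg_k\|^2.
\end{equation}
Assumption~\ref{asp:smooth} with $\bu=-\nabla F_k(\bw)/L$ gives $\|\nabla F_k(\bw)\|^2\le2L(F_k(\bw)-F_k^\ast)$. Adding the variance bound $\delta_k^2$ and averaging over $k$, we get
\begin{equation}\label{eq:local}
\frac1K\sum_k\E_n\|\bg_k\|^2\le2L\Delta+\Gamma.
\end{equation}
As $\|\bar\bg\|^2\le\frac1K\sum_k\|\bg_k\|^2$, it follows that
\begin{equation}\label{eq:moment}
\E_n\|\bv\|^2\le\alpha(2L\Delta+\Gamma).
\end{equation}

\subsection{Growth of the rescaled error}

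For $n\ge1$, let $\bz_n=(\bw^{(n)}-\bw_\ast)/\eta_{n-1}$. The update rule and the relation $1/\eta_{n-1}=1/\eta_n-\mu/2$ read
\[
\bz_{n+1}=\be/\eta_n-\bv,\qquad \bz_n=\be/\eta_n-\tfrac\mu2\be.
\]
Subtracting the squared norms,
\begin{multline}\label{eq:identity}
\|\bz_{n+1}\|^2-\|\bz_n\|^2\\
=\|\bv\|^2-\tfrac{2}{\eta_n}\langle\bv-\tfrac\mu2\be,\be\rangle-\|\tfrac\mu2\be\|^2.
\end{multline}
By \eqref{eq:basic}, \eqref{eq:moment} and $1/\eta_n\ge\alpha L$,
\[
\E_n\|\bz_{n+1}\|^2-\|\bz_n\|^2
\le\alpha\Gamma+2\big(\alpha L-\tfrac1{\eta_n}\big)\Delta\le\alpha\Gamma.
\]
Taking expectations and summing over the rounds,
\begin{equation}\label{eq:sum}
\E\|\bz_N\|^2\le\E\|\bz_1\|^2+(N-1)\alpha\Gamma.
\end{equation}

It remains to undo the scaling. Let $s=2\alpha\kappa-1\ge1$ and $t=s+N-1$, so that $\eta_0=2/(\mu s)$ and $\eta_{N-1}=2/(\mu t)$. Since $\|\bz_1\|=R/\eta_0$,
\begin{align}
\E\|\bw^{(N)}-\bw_\ast\|^2
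&\le\frac{s^2}{t^2}R^2+\frac{N-1}{t^2}\cdot\frac{4\alpha\Gamma}{\mu^2}\label{eq:sharp}\\
&\le\frac{2\alpha\kappa R^2+4\alpha\Gamma/\mu^2}{N+2\alpha\kappa-1},\label{eq:final}
\end{align}
because $\frac{s^2}{t^2}\le\frac st\le\frac{s+1}{t+1}$ and $\frac{N-1}{t^2}\le\frac{t-1}{t^2}\le\frac1{t+1}$. Multiplying by $L/2$ and using \eqref{eq:basic} gives \eqref{eq:main}.\hfill$\square$

\section{Proof of Proposition \ref{prop:zero}}\label{apdx:zero}

Inequality \eqref{eq:sum} involves only the rounds $n\ge1$, so it suffices to bound $\E\|\bz_1\|^2$. Use the notation of Appendix~\ref{apdx:theorem} for round $0$, where \eqref{eq:basic}--\eqref{eq:local} remain valid. Smoothness of $F$ gives $\|\nabla F(\bw)\|^2\le2L\Delta$ as before. By independence,
\[
\E\|\bar\bg\|^2\le\|\nabla F(\bw)\|^2+\frac1{K^2}\sum_k\delta_k^2\le2L\Delta+\frac\Gamma K.
\]
The condition $d\ge q^2$ means that $1/K\le\alpha-1$. Hence \eqref{eq:quant} and \eqref{eq:local} yield $\E\|\bv\|^2\le2\alpha L\Delta+2(\alpha-1)\Gamma$. Expanding the square of $\bz_1=\be/\eta_0-\bv$, and using \eqref{eq:basic} and $1/\eta_0=\alpha L-\mu/2$, we obtain
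\begin{align*}
\E\|\bz_1\|^2
&\le\frac{R^2}{\eta_0^2}+\mu\Big(\Delta-\frac{R^2}{\eta_0}\Big)+2(\alpha-1)\Gamma\\
&\le\frac{R^2}{\eta_0^2}+(s-1)\alpha\Gamma.
\end{align*}
The last step holds because $\Delta\le LR^2/2\le R^2/\eta_0$ and $2(\alpha-1)\le s-1$. By \eqref{eq:sum}, inequality \eqref{eq:sharp} now holds with $N-1$ replaced by $(N-1)+(s-1)=t-1$. The passage to \eqref{eq:final} already allows this replacement, and \eqref{eq:main} follows.\hfill$\square$

\end{document}
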